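# The Optimal Rate for Distributed Nonconvex Problems under an Arbitrary Participation Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax rate of smooth nonconvex distributed optimization for every partial participation process, with arbitrary dependence between nodes and between rounds. The rate is $L\Delta/\mathsf K$. The capacity $\mathsf K$ measures how well the process can estimate means chosen by an adversary who sees all earlier aggregation weights. The lower bound holds for all randomized methods without local steps. Its proof turns any such adaptive adversary into one fixed smooth objective.

## 1 Introduction

In federated learning, only some of the nodes are available in each round. Tyurin and Richtárik (2023) showed with DASHA-PP that variance reduction survives this restriction: if every node participates with probability $p_{\rm a}$, the number of rounds still improves with $\sqrt n$.

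Their analysis requires **independent rounds**. Real devices have memory. They stay online for long sessions, rest after contributing, and follow daily cycles. The current iterate then carries information about who will participate next, and the usual gradient estimators become biased. We ask what the best possible rate is when nothing is assumed about the participation process.

## 2 Optimization Problem

We consider
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where node $i$ has access to the values and gradients of $f_i$.

**Assumption 1.** Every $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

No similarity between the functions $f_i$ is assumed.

### 2.1 Nodes Partial Participation Assumptions

Let $S_t\subseteq[n]$ be the set of nodes participating in round $t$. We call $S=(S_1,\dots,S_T)$ the *schedule*.

**Assumption 2.** The schedule has an arbitrary known law. It is independent of the functions and of the method's randomness.

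### 2.2 Methods

As in the initialization of DASHA-PP, the server starts with the values and gradients of all $f_i$ at $0$. In round $t$ it broadcasts at most $B$ points, and the nodes in $S_t$ return their values and gradients at these points. The number $B$ may be any finite number independent of $d$.

The points and the output $\widehat x$ are arbitrary measurable functions of earlier replies, private randomness, and the whole schedule. Knowing the schedule in advance does not change the minimax rate: a server that learns it online can run one copy of the method for each possible schedule and keep the right copy at the end.

A method is *$(\varepsilon,\delta)$-accurate* if $\mathbf{Prob}(\|\nabla f(\widehat x)\|^2>\varepsilon)\le\delta$ for every instance in every dimension. Let $\varepsilon^*_\delta$ be the infimum of the attainable $\varepsilon$.

### 2.3 Capacity of a Participation Process

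A *question* is a tuple $v=(v_1,\dots,v_n)$ in the unit ball of a Euclidean space. An *answer* is a weight vector $a\in\mathbb R^n$, and its error is
$$\operatorname{err}(a;v):=\Big\|\sum_i a_iv_i-\frac1n\sum_i v_i\Big\|.$$
Answers $a^1,\dots,a^J$ *fit* $S$ if there are times $0=t_0\le\dots\le t_J\le T$ with $\operatorname{supp}a^j\subseteq\bigcup_{t_{j-1}<t\le t_j}S_t$ for all $j$.

**Definition 1.** A list of positive integer *precisions* $r_1,\dots,r_J$ is *$\delta$-attainable* if there are finitely valued random answers $a^1,\dots,a^J$, jointly distributed with $S$, such that:

1. they fit $S$ with probability at least $1-\delta$;
2. for every $j$ and every question $v$ that is a function of $a^1,\dots,a^{j-1}$, we have $\mathrm E[\operatorname{err}(a^j;v)^2]\le r_j^{-2}$.

The *capacity* $\mathsf K_\delta$ is the largest integer $K$ such that every list with $\sum_j r_j\le K$ is $\delta$-attainable.

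The adversary sees the earlier weights but not the schedule. Every node that receives a weight therefore discloses something about the schedule.

## 3 Motivation and Related Work

**1. Variance reduction.** SARAH, SPIDER and PAGE (Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021) use recursive gradient estimators. With independent sampling, this technique needs $O(n+\sqrt nL\Delta/\varepsilon)$ gradients. Peng et al. (2026) proved this optimal under Assumption 1, extending the line of lower bounds of Carmon et al. (2020) and Arjevani et al. (2023). Their bound lets the method choose the indices, so it does not measure the cost of a given schedule.

**2. Dependent participation.** Gu et al. (2021), Wang and Ji (2022) and Malinovsky et al. (2023) analyze particular methods under irregular or once-per-epoch participation. Xiang et al. (2026) treat nonstationary availability and leave correlated availability open. Even for random reshuffling, the variance-reduced rates surveyed by Nguyen et al. (2025) scale as $nL\Delta/\varepsilon$.

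**3. Mean estimation.** Chen et al. (2020) study the worst-case error of one weighted mean under a known sampling law, which is the case of a single question in Definition 1. Questions that depend on earlier answers are the subject of adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015). An objective function, however, is fixed in advance, and its gradients must be Lipschitz. We know of no earlier result showing that it can be as strong as an unrestricted adaptive adversary.

*Table 1: Squared gradient norm after $T$ rounds, in units of $L\Delta$.*

| Participation | Rate | Source |
|---|---|---|
| Independent rounds | $O\big((1+\frac1{p_{\rm a}\sqrt n})/T\big)$ | DASHA-PP without compression |
| Reshuffling, one node per round | $O(n/T)$ | see Nguyen et al. (2025) |
| **Every process** | $\widetilde\Theta(1/\mathsf K)$ | Theorems 1 and 2 |
| Reshuffling with a panel of $k$ nodes | $\widetilde\Theta\big(n^{2/3}(k+1)^{-1/6}/T\big)$ | Corollary 2 |

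## 4 Contributions

- We prove that **the capacity determines the minimax rate for every participation process**, up to logarithms and a constant factor in the failure probability.
- We show that **a fixed smooth objective can simulate any adaptive adversary**, including a discontinuous one with perfect recall.
- We give a general reduction from lower bounds for methods confined to subspaces to lower bounds for all randomized methods (Lemma 3).
- We compute the capacity of a family of dependent processes. Each round satisfies the marginal and pairwise conditions of DASHA-PP, yet every method is polynomially slower than the DASHA-PP rate.

## 5 Algorithm Description and Main Challenges Towards Dependent Participation

Let $r_j$ be the largest power of two dividing $j$.

**Algorithm 1**

1. **Input:** an integer $q\ge1$, a step length $\gamma$, and answers attaining $r_1,\dots,r_{2^q-1}$.
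2. Set $x^0=0$ and $g^0=\nabla f(0)$.
3. For $j=1,\dots,2^q-1$, set $x^j=x^{j-1}-\gamma g^{j-1}/\|g^{j-1}\|$, with $0/0=0$. Broadcast $x^j$ and $x^{j-r_j}$ until all nodes in $\operatorname{supp}a^j$ have replied, and set
$$g^j=g^{j-r_j}+\sum_i a^j_i\big(\nabla f_i(x^j)-\nabla f_i(x^{j-r_j})\big).$$
4. **Output:** a uniformly random point among $x^0,\dots,x^{2^q-1}$.

Nested and tree-based estimators of this kind are known (Zhou et al., 2018; Arora et al., 2023). The difficult part is to prove that no method does substantially better. There are three obstacles.

*An objective must read the weights.* Changing one weight moves the iterate very little, and a smooth function cannot react strongly to a small move. We make the method descend through a hyperbolic space embedded in a Euclidean ball. Distances expand exponentially along the way, so polynomial magnification has only polylogarithmic cost.

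*Magnification creates false stationary points.* Accurate answers must be pushed forward and inaccurate ones backward, which normally leaves a balance point in between. An additional periodic variable removes this point.

*Reading the weights reveals the solution.* The gradient of the reading map exposes directions that belong to absent nodes. We pass this gradient through a chain of variables that delays it beyond round $T$.

## 6 Theorems

Throughout, $c,C>0$ are absolute constants that may change from line to line.

### 6.1 General Setting

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, $0\le\delta\le1/2$ and $\delta'>0$. With suitable parameters, Algorithm 1 is $(\varepsilon,\delta+\delta')$-accurate for
$$\varepsilon=\frac{8L\Delta\log_2^2(4\mathsf K_\delta)}{\delta'^2\,\mathsf K_\delta}.$$

**Theorem 2.** For every participation process and every $0\le\delta\le1/2$,
$$\varepsilon^*_\delta\ge\frac{c\,L\Delta}{\mathsf K_\delta\log^6(2nT)}.$$

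Theorem 2 also covers methods that compress their replies. The theorems have three limitations:

- The hard instances have very large dimension, so the lower bound concerns dimension-free guarantees.
- Sequential local steps within a round are outside the model.
- Theorem 1 bounds rounds only. We do not claim that optimal weights can be computed efficiently for an arbitrary process.

### 6.2 Independent Rounds

**Corollary 1.** Suppose that rounds are independent, each node participates with probability $p_{\rm a}$, and each pair participates with probability $p_{\rm aa}\le p_{\rm a}^2$. Then
$$\mathsf K_0\ge\Big\lfloor \frac{T}{1+2/(p_{\rm a}\sqrt n)}\Big\rfloor.$$

Thus Theorem 1 recovers the uncompressed rate of DASHA-PP up to logarithms.

### 6.3 Reshuffling with a Panel

Divide time into epochs of $n-k$ rounds, and draw a fresh uniform permutation of the nodes for each epoch. Its first $k$ nodes form a *panel* that stays online throughout the epoch. The other nodes visit once each, in order.

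**Corollary 2.** If $k+1\le n/1000$, $T\ge2n$ and $0\le\delta\le1/2$, then
$$\mathsf K_\delta=\Theta\big(T(k+1)^{1/6}n^{-2/3}\big).$$

Every round is a uniform sample of $k+1$ nodes. If rounds were independent, $O(1+\sqrt n/(k+1))$ rounds per unit of $L\Delta/\varepsilon$ would suffice. The true cost is $\widetilde\Theta(n^{2/3}/(k+1)^{1/6})$, so persistent nodes give only a sixth-root speedup.

## A Auxiliary Facts

Fix a nonincreasing $C^\infty$ function $\operatorname{cut}$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The $C^2$ norm of a map bounds its values and the operator norms of its first two derivatives.

1. A nonnegative $M$-smooth function $W$ satisfies $\|\nabla W\|^2\le2MW$.

2. (Donsker–Varadhan.) $\mathrm E_P[X]\le\mathrm{KL}(P\|Q)+\log\mathrm E_Q[e^X]$.

3. The Matérn kernel of order $7/2$ is one radial kernel that is positive definite in every dimension. Its reproducing kernel Hilbert space (RKHS) on $\mathbb R^k$ is the Sobolev space $H^{(7+k)/2}$, with an equivalent norm. A function in the RKHS of a subspace has a unique norm-preserving extension to the whole space (Wendland, 2005, Ch. 10).

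   The associated Gaussian field has $C^2$ paths, and its expected $C^2$ norm on a ball of radius $R$ in $\mathbb R^k$ is at most $C_R\sqrt k$. This follows from Dudley's bound: by isotropy, the field and its directional derivatives up to order two are Lipschitz in mean square, with constants independent of $k$.

4. Let $Z$ be a centered Gaussian field. Observe finitely many values and derivatives of $Z+F_1$, or of $Z+F_0$, adaptively. The KL divergence between the two transcripts is $\frac12\mathrm E\|F^*\|^2_{\rm RKHS}$. Here $F^*$ is the minimum-norm function that agrees with $F_1-F_0$ on the observed functionals, and the expectation is in the first experiment. This is the chain rule for KL after Gram–Schmidt orthogonalization of the functionals.

5. For $\delta\le1/2$ we have $1\le\mathsf K_\delta\le4T+1$. The zero answer attains precision $1$. For a list of $J$ twos, the question $v_i\equiv1$ gives $\mathbf{Prob}(a^j=0)\le1/4$. A fitting sequence has at least $J-T$ zero answers. Hence $(J-T)/2\le J/4$, that is, $J\le2T$.

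## B Proofs of Theorems

### B.1 Proof of Theorem 1

We have $\sum_{j<2^q}r_j=q2^{q-1}$. Take the largest $q$ with $q2^{q-1}\le\mathsf K_\delta$. Then $2^q>\mathsf K_\delta/(q+1)$ and $q+1\le\log_2(4\mathsf K_\delta)$.

Define the iterates by the formulas of Algorithm 1 whether or not the answers fit. The vectors
$$\frac{\nabla f_i(x^j)-\nabla f_i(x^{j-r_j})}{L\gamma r_j},\qquad i\in[n],$$
form a question determined by $a^1,\dots,a^{j-1}$. So each increment has root mean squared error at most $L\gamma$. The estimator $g^j$ contains at most $q$ increments, and therefore $\mathrm E\|g^j-\nabla f(x^j)\|\le qL\gamma$.

By smoothness,
$$f(x^{j+1})\le f(x^j)-\gamma\|\nabla f(x^j)\|+2\gamma\|g^j-\nabla f(x^j)\|+L\gamma^2/2.$$
Summing over $j<2^q$ and optimizing $\gamma$ gives
$$\mathrm E\|\nabla f(\widehat x)\|\le\frac{\Delta}{\gamma2^q}+(2q+1)L\gamma=2\sqrt{\frac{(2q+1)L\Delta}{2^q}}.$$
Apply Markov's inequality. The computation finishes within $T$ rounds with probability at least $1-\delta$. ∎

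### B.2 Generic Lemmas

The first lemma forces a stationary point to store an approximate copy of a unit vector $z$ at exponential magnification. Hyperbolic expansion was used for lower bounds by Hamilton and Moitra (2021). Cutting a valley into a background slope is an idea from Hubáček and Yogev (2017).

**Lemma 1 (Amplifier).** Let $m\ge C$, and let $E$ be a finite-dimensional Euclidean space. There exist:

- a finite-dimensional Euclidean space $Y$, with subspaces $Y_V$ increasing in the subspace $V\subseteq E$;
- a $C^\infty$ function $G(y,w;z)=A(y,w)+\langle b(y,w),z\rangle$, compactly supported in $y\in Y$ and $1$-periodic in $w\in\mathbb R$;
- a compactly supported $C^\infty$ function $\chi:Y\to[0,1]$, and a $C^\infty$ map $\xi$ from a neighborhood of its support to the unit ball of $E$.

They have the following properties.

(a) $\|A\|_{C^2},\|b\|_{C^2}\le Cm$ and $\|\chi\|_{C^2}\le C$. On $\operatorname{supp}\chi$, we have $\|D\xi\|,\|D^2\xi\|\le Ce^{-m}$.

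(b) Let $\|z\|=1$ and $F=\frac12\|y\|^2+G(y,w;z)$. If $\|\nabla_{y,w}F\|\le c/m^2$, then $\chi(y)=1$ and $\|\xi(y)-z\|\le1/50$.

(c) If $y\in Y_V$ and $v\in V$, then $b(y,w)\in V$ and $\xi(y)\in V$. Moreover, the $y$-gradients of $G(\cdot,w;v)$, $\chi$ and $\langle\xi,v\rangle$ lie in $Y_V$. The claims about $\xi$ apply where it is defined.

*Proof.* **Step 1: the embedding.** Identify $p\in E$ with the point $(p_0,p)$ of the hyperboloid model of hyperbolic space, where $p_0=\sqrt{1+\|p\|^2}$. Put
$$\xi=p/p_0,\qquad \tau=\log p_0,\qquad \theta=\langle\xi,z\rangle.$$
For unit $z$, the Riemannian derivatives satisfy
$$|\nabla\tau|=\|\xi\|,\qquad|\nabla\theta|=\frac{\sqrt{1-\theta^2}}{p_0},\qquad\langle\nabla\theta,\nabla\tau\rangle=\frac{\theta}{p_0^2},\tag{1}$$
$$\nabla^2\tau=I-\nabla\tau\otimes\nabla\tau,\qquad\nabla^2\theta=-\nabla\theta\otimes\nabla\tau-\nabla\tau\otimes\nabla\theta.\tag{2}$$

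Let $\mathcal H$ be the Hilbert sum of the symmetric tensor powers of $E$, and let $\phi(p)=p_0^{-1}\bigoplus_{k\ge0}\xi^{\otimes k}$. Summing a geometric series gives
$$\langle\phi(p),\phi(p')\rangle=1/\cosh\operatorname{dist}(p,p').$$
Thus $\phi$ is a Riemannian isometric embedding, and points with close images are close. Hyperbolic isometries act on $\mathcal H$ by orthogonal maps. In the chart $\|\xi\|\le1/2$, the first three derivatives of $\phi$ are bounded by absolute constants. By homogeneity, the same holds around every point.

Set $\Phi=\phi-\phi(0)$, and let $\rho(y)$ be the distance from $y$ to the image of $\Phi$. Fix a small absolute constant $\kappa$. If $\rho(y)<4\kappa$, all candidates for the nearest point lie in a small chart, on which $\frac12\|y-\Phi\|^2$ is $\frac12$-strongly convex. So there is a unique nearest point $p=\pi(y)$. By the implicit function theorem, $\pi$ is $C^\infty$, and its first two derivatives are bounded by absolute constants. We regard $\xi,\tau,\theta$ as functions of $y$ through $\pi$.

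Write $y=\Phi(p)+\nu$. Differentiating $D\Phi^\top\nu=0$ gives
$$D\pi=(I-\Sigma)^{-1}D\Phi^\top,\qquad \Sigma:=\langle\nu,D^2\Phi\rangle,\qquad\|\Sigma\|\le1/2.$$
We use two components of $\nabla_yF$. The *normal derivative* is its component along $\nu/\rho$. The *tangential gradient* is $\mathbf t=(I-\Sigma)D\Phi^\top\nabla_yF$, and it satisfies $|\mathbf t|\le\frac32\|\nabla_yF\|$.

A function of $(\rho,p)$ contributes its Riemannian $p$-gradient to $\mathbf t$. Since $\frac12\|\Phi\|^2=1-1/p_0$, the term $\frac12\|y\|^2$ contributes $\mathbf e=(I-\Sigma)\nabla\tau/p_0$, and
$$|\mathbf e|\le\tfrac32|\nab\!\!\phantom{}\nabla\tau|,\qquad\langle\mathbf e,\nabla\tau\rangle\ge0.$$

**Step 2: the function.** Take disjoint closed arcs $I_\pm$ of $\mathbb R/\mathbb Z$, and smooth densities $\varphi_\pm\le4$ supported on them. Choose smooth periodic functions $s,g_0,g_1$ with
$$s=\pm4\text{ on }I_\pm,\qquad g_0'=1-\varphi_-,\qquad g_1'=\varphi_--\varphi_+,\qquad g_1\ge1.$$
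With $t=5000(1-\theta)$, define
$$\Omega(p,w)=C_1m\big(g_0(w)+tg_1(w)\big)+s(w)\tau,$$
where $C_1$ is large compared with $\max|s'|$.

Next fix $C_2$ large compared with $C_1$ and $1/\kappa$. Let $\sigma$ be a smooth function with $C^1$ norm $O(m)$ that

- equals $1$ on $[0,m]$ and increases on $[m,m+1]$;
- equals $C_2m$ on $[m+1,m+3]$;
- then decreases, and vanishes from $m+4$ on.

Put $H(\tau)=\int_\tau^\infty\sigma$. Then $H\le Cm\sigma$ everywhere, and $H\ge C_2m$ on $[0,m+2]$.

Let $\psi$ be smooth and nonincreasing, equal to $1$ near $0$, at least $1/2$ on $[0,\kappa]$, and zero on $[3\kappa,\infty)$, with $\psi'\le-1$ on $[\kappa,2\kappa]$. Define
$$G=-\psi(\rho)H(\tau)+\operatorname{cut}(\rho/\kappa)\operatorname{cut}(\tau-m)\,\Omega(p,w),$$
$$\chi=\operatorname{cut}(\rho/\kappa)\operatorname{cut}(\tau-m)\operatorname{cut}(m+1-\tau),$$
both extended by zero. The function $G$ is affine in $z$, and (a) follows from (1) and (2).

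**Step 3: proof of (b).** We consider four regions.

*(i) $\rho\ge2\kappa$ or $\tau\ge m+2$.* Here $\|y\|\ge2\kappa$ and $\nabla_yF=y-\nabla W$, where $W=\psi H\ge0$. Suppose $\|\nabla_yF\|\le\kappa$. Then $\|\nabla W\|\ge\kappa$, so Fact 1 gives $W\ge c/m$. Hence $\psi\sigma\ge c/m^2$.

If $\|\Phi(p)\|\le\kappa/2$, then $\rho\ge2\kappa$, and the normal derivative is at least $\rho-\|\Phi(p)\|>\kappa$. Otherwise $|\nabla\tau|\ge\kappa/3$, and $|\mathbf t|\ge\psi\sigma|\nabla\tau|\ge c/m^2$.

*(ii) $\kappa\le\rho<2\kappa$ and $\tau<m+2$.* The term $-\psi H$ contributes at least $C_2m$ to the normal derivative. This dominates all other terms.

*(iii) $\rho<\kappa$ and $m+1\le\tau<m+2$.* The term $\psi\sigma\nabla\tau$ of $\mathbf t$ has norm at least $C_2m/4$. This again dominates all other terms.

*(iv) $\rho<\kappa$ and $\tau<m+1$.* Put $N=5000C_1mg_1(w)$, so that $N=\Theta(m)$. Then
$$\partial_wF=C_1m\big(1-t\varphi_+-(1-t)\varphi_-\big)+s'\tau,\qquad\mathbf t=-N\nabla\theta+(s+\psi\sigma)\nabla\tau+\mathbf e.$$
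If $|\partial_wF|<1$, then either $w\in I_+$ and $t\ge1/8$, or $w\in I_-$ and $t\le1$.

In the first case, (1) gives $\langle\mathbf t,\nabla\tau\rangle\ge4\|\xi\|^2-N\theta/p_0^2$. This is at least $1$ if $\theta\le-1/2$ or $p_0^2\ge2N$. Otherwise $\tau<m$ and $1-\theta^2\ge c$. Then $N|\nabla\theta|\ge c\sqrt N\ge8$, while the rest of $\mathbf t$ has norm at most $7$. So $|\mathbf t|\ge1$ throughout the first case.

In the second case, $\theta\ge1-1/5000$, and hence $\|\xi-z\|\le1/50$. If $\tau\le m$, then $-\langle\mathbf t,\nabla\tau\rangle\ge\|\xi\|^2\ge1/2$. So a small gradient forces $m<\tau<m+1$, where $\chi=1$.

**Step 4: finite dimension and (c).** Restrict all functions to the space $Y$ of tensors of degree at most $k_0$. The gradient of $G$ is a combination, with bounded coefficients, of $y$, $\Phi(p)$ and a unit tangent vector, where $p$ ranges over a compact set. For $y\in Y$, its component outside $Y$ therefore tends to zero uniformly as $k_0\to\infty$. So (b) survives the restriction, with $c$ halved.

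Let $Y_V$ consist of the vectors fixed by all orthogonal maps of $E$ that fix $V$ pointwise. The nearest point is unique, so $y\in Y_V$ implies $\pi(y)\in V$. The functions listed in (c) are invariant under these maps, so their gradients at a fixed point are fixed. ∎

The next lemma converts a question into vectors held by the nodes, and reads an answer from a point. For a positive integer $K$, set
$$\eta=\frac1{4nK},\qquad\mathcal A=(\eta\mathbb Z)^n\cap[-2,2]^n.$$
This grid contains the exact answer $\bar a=(1/n,\dots,1/n)$.

**Lemma 2 (Readout).** Let $v$ be a question and $1\le r\le K$. There exist:

- a Euclidean space $E$ with subspaces $\{0\}=D_0\subseteq\dots\subseteq D_T$;
- vectors $z_1,\dots,z_n\in E$ of norm at most $2r$, whose mean $z$ is a unit vector;
- a $C^\infty$ map $\omega$ from the unit sphere of $E$ to $\mathbb R_{\ge0}^{\mathcal A}$, with $\|\omega\|\le1$ and $\|\omega\|_{C^2}\le(2nTK)^C$.

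They have the following properties.

(a) $\|\omega(x)\|=1$ if $\min_\pm\|x\mp z\|\le1/10$.

(b) $\omega_a\equiv0$ unless $a\ne0$ and $\operatorname{err}(a;v)\le1/r$.

(c) Let $1\le t\le T$ and $x\in\operatorname{span}\{z_i:i\in I\}+D_{t-1}$. Then $\omega_a(x)=0$ unless $\operatorname{supp}a\subseteq I$, and $\nabla\omega_a(x)\in\mathbb Rx+D_t$ for every $a$.

*Proof.* **The vectors.** Put $\tilde v_i=(v_i,e_i,1)$, and let $E^0$ be the span of these vectors. Their mean is $\nu z$, with $\|z\|=1$ and $1\le\nu\le\sqrt3$. Let $M$ act on $E^0$ as multiplication by $1/\nu$ along $z$ and by $r$ on $z^\perp$, and set $z_i=M\tilde v_i$. These vectors have the required norms and mean. They form a basis of $E^0$, and $\|\sum_i\alpha_iz_i\|\ge\|\alpha\|/\sqrt3$.

For $\ell\in E^0$ with $\|\ell-z\|\le1/4$, define $\alpha(\ell)\in\mathbb R^n$ by $\sum_i\alpha_iz_i=\ell/\langle\ell,z\rangle$. The vector $\ell/\langle\ell,z\rangle-z$ is orthogonal to $z$ and has norm at most $1/3$. Applying $M^{-1}$ gives
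$$\Big\|\sum_i(\alpha_i-1/n)\tilde v_i\Big\|\le\frac1{3r}.\tag{3}$$

**The delay.** Let $E$ be the sum of $T+1$ copies of $E^0$. Write $x=(x^0,\dots,x^T)$, set $x^{T+1}=0$, and place the $z_i$ in copy $0$. With $\Lambda=100T/\eta$ and $\operatorname{clip}(u)=\operatorname{cut}(\Lambda^2\|u\|)u$, define
$$\ell(x)=x^0+\Lambda\sum_{k=1}^T\operatorname{clip}(x^k-x^{k+1}),$$
$$D_t=\Big\{x:\ x^k=0\text{ for }k>t,\quad\Lambda x^0=\sum_{k\ge1}x^k\Big\}.$$
For every $x$, we have $\|\ell(x)-x^0\|\le2T/\Lambda$.

Now let $x$ be as in (c). Near $x$, the terms of $\ell$ with $k\ge t$ are linear and telescope to $\Lambda x^t$. Each earlier term depends only on a difference $x^k-x^{k+1}$. Hence the range of $D\ell(x)^\top$ lies in $D_t$. Also, $\|x\|=1$ and the definition of $D_{t-1}$ give
$$\operatorname{dist}\big(\ell(x),\operatorname{span}\{z_i:i\in I\}\big)\le3T/\Lambda.\tag{4}$$

**The rounding.** Take a smooth $\psi\ge0$ supported in $[-2/3,2/3]$, with $\sum_{k\in\mathbb Z}\psi(u-k)^2=1$. Set
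$$\omega_a^+(x)=\operatorname{cut}(8\|\ell(x)-z\|)\prod_{i=1}^n\psi\Big(\frac{\alpha_i(\ell(x))-a_i}{\eta}\Big),\qquad\omega(x)=\omega^+(x)+\omega^+(-x).$$
The two summands have disjoint supports, because $\ell$ is odd.

If $\omega_a^+(x)>0$, replacing $\alpha$ by $a$ leaves the left side of (3) strictly below $1/r$. The three components of $\tilde v_i$ then give $\operatorname{err}(a;v)\le1/r$, $\|a-\bar a\|<1$ and $\sum_i a_i\ne0$. This proves (b). It also shows that every grid point of nonzero weight belongs to $\mathcal A$, which gives (a).

For $i\notin I$, inequality (4) gives $|\alpha_i|\le7T/\Lambda<\eta/3$. This forces $a_i=0$, and (c) follows.

Finally, $\omega^+$ is a cutoff times a tensor product of $n$ unit vectors. The first two derivatives of each factor are polynomially bounded in $\Lambda$ and $1/\eta$, which gives the $C^2$ bound. ∎

The last lemma removes the restriction to subspaces. It combines a random rotation, as in Carmon et al. (2020), with a small Gaussian perturbation. The information recursion resembles that of Simchowitz et al. (2018).

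**Lemma 3 (Transfer).** Let $f_i(u,w)$ be $C^\infty$ and $L_0$-smooth on $\mathbb R^N\times\mathbb R^J$, with $L_0\ge1$, and periodic in each coordinate of $w$. Suppose that, for some $0\prec D\preceq I$, the functions $f_i-\frac12\langle u,Du\rangle$ and their gradients are bounded, and that $|f-\frac12\langle u,Du\rangle|\le\Delta_0$.

Suppose that every schedule has subspaces $W_0\subseteq\dots\subseteq W_T$ such that
$$u\in W_{t-1},\ i\in S_t\quad\Longrightarrow\quad\nabla_uf_i(u,w)\in W_t\ \text{ for all }w.\tag{5}$$
Call the schedule *bad* if $\|\nabla f(u,w)\|\ge\epsilon_0$ whenever $\operatorname{dist}(u,W_T)\le1$.

If the schedule is bad with probability greater than $\delta$, then no method without the free initial information is $(\varepsilon,\delta)$-accurate for $\varepsilon=cL\Delta\epsilon_0^2/(L_0\Delta_0)$.

*Proof.* **The instance.** Let $U\in\mathbb R^{d\times N}$ be a uniformly random isometry, and put $g_i=f_i-\frac12\|u\|^2$. Let $e(w)\in\mathbb R^{2J}$ embed the torus of periods as a product of circles. Take independent Matérn fields $Z_i$ on $\mathbb R^{d+2J}$, and define
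$$\tilde f_i(x,w)=\tfrac12\|x\|^2+\operatorname{cut}(\|x\|/R)\Big[g_i(U^\top x,w)+\frac{\sigma}{\sqrt d}Z_i(x,e(w))\Big].$$
Choose $R$ large and then $\sigma$ small, both independent of $d$. By Fact 3, the noise terms are arbitrarily small in $C^2$, with probability arbitrarily close to one. On that event:

- each $\tilde f_i$ is $CL_0$-smooth, and the initial gap is at most $3\Delta_0$;
- for $\|x\|\le R$, we have $\|\nabla\tilde f(x,w)\|\ge\|\nabla f(U^\top x,w)\|-\epsilon_0/2$;
- for $\|x\|\ge R$, we have $\langle\nabla_x\tilde f,x\rangle\ge\lambda_{\min}(D)\|x\|^2-O(\|x\|)$, so $\|\nabla\tilde f\|\ge\epsilon_0$.

**The claim.** We now use the unconditioned law of $U$ and the fields. Fix the schedule and the method's randomness. Queries with $\|x\|\ge2R$ give no information, and outputs there fail, so replace both by $0$. Give the method the value and gradient of the bracketed function.

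Count the output as a query in round $T+1$. Let $X_t$ be the span of the $x$-parts of all queries up to round $t$. Its dimension is bounded independently of $d$. Put
$$\zeta_t=\|P_{W_{t-1}^\perp}U^\top P_{X_t}\|_F,$$
where $P$ denotes orthogonal projection. We claim that $\mathrm E[\zeta_t^2]=O(1/d)$. In the rest of this proof, implicit constants may depend on everything except $d$ and the method's randomness.

**The induction.** Assume the claim through round $t\ge0$. Consider an ideal experiment in which $g_i(u,w)$ is replaced by $g_i(P_{W_t}u,w)$. Let $\Gamma_i(x,w)$ be the difference between the real and the ideal bracket. Let $t'\le t$ be the last round in which node $i$ participated; nodes that have not participated can be ignored.

By (5), the function $g_i(u,w)-g_i(P_{W_t}u,w)$ and its gradient vanish for $u\in W_{t'-1}$. On $X_{t'}$, the map $U^\top$ is within $\zeta_{t'}$ of a linear map into $W_{t'-1}$. So the restrictions of $\Gamma_i$ and $\nabla\Gamma_i$ to bounded $x\in X_{t'}$ have $C^k$ norm $O(\zeta_{t'})$, for every fixed $k$.

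Let $X'=X_{t'}+\operatorname{range}U$, and write its points as $x+x^\perp$, with $x\in X_{t'}$ and $x^\perp\perp X_{t'}$. Consider
$$\Gamma_i(x,w)+\langle\nabla_x\Gamma_i(x,w),x^\perp\rangle.$$
Extend this function off the torus and multiply it by a fixed cutoff. The result is a compactly supported function on $X'\times\mathbb R^{2J}$, with RKHS norm $O(\zeta_{t'})$ by Fact 3.

Its norm-preserving extension to the whole space is invariant under reflection in $X'$, by uniqueness. Its derivatives normal to $X'$ therefore vanish on $X'$, as do those of $\Gamma_i$. So it matches the value and gradient of $\Gamma_i$ at every query to node $i$.

Apply Fact 4 conditionally on $U$. The KL divergence between the real and ideal joint laws of $U$ and the first $t$ rounds is
$$O\Big(d\sum_{t'\le t}\mathrm E[\zeta_{t'}^2]\Big)=O(1).$$

In the ideal experiment, $X_{t+1}$ depends on $U$ only through $UP_{W_t}$. Given this restriction, $U$ maps each unit vector of $W_t^\perp$ uniformly to the unit sphere of a subspace of dimension at least $d-N$. Coordinates on such a sphere are $O(d^{-1/2})$-subgaussian. Hence $\mathrm E\exp(c'd\zeta_{t+1}^2)\le2$ in the ideal experiment, for some $c'>0$ independent of $d$. Fact 2 proves the claim for $t+1$.

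**Conclusion.** As $d\to\infty$, we get $\operatorname{dist}(U^\top\widehat x,W_T)\le2R\zeta_{T+1}\to0$ in probability. So, with probability greater than $\delta$, the instance is valid and the output has gradient norm at least $\epsilon_0/2$. By averaging, one fixed valid instance has this property. Rescaling its argument and values gives the statement. ∎

### B.3 Proof of Theorem 2

Put $K=\mathsf K_\delta+1$, so that $K\le4T+2$ by Fact 5. Suppose that some method is $(\varepsilon,\delta)$-accurate with
$$\varepsilon\le\frac{cL\Delta}{K\log^6(2nT)}.$$
We show that every list of sum at most $K$ is $\delta$-attainable, which is a contradiction.

**Step 1: padding.** Before each precision $r$ in the list, insert the powers of two smaller than $r$, in increasing order. Prepend one more precision equal to $1$. The new list satisfies $r_{j+1}\le2r_j$ and $\sum_jr_j\le4K$.

Also prepend a round in which all nodes participate. This round supplies the free initial information. In Steps 2–4, $S$ and $T$ refer to the extended schedule.

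**Step 2: an objective for each adversary.** An *adversary* assigns a question $v(h)$ to every history $h\in\mathcal A^{j-1}$, for $1\le j\le J$. Fix one.

Let $\mathcal T_0$ contain only the empty history, and set
$$\mathcal T_j=\big\{(h,a):\ h\in\mathcal T_{j-1},\ a\in\mathcal A\setminus\{0\},\ \operatorname{err}(a;v(h))\le1/r_j\big\}.$$
For each $h\in\mathcal T_{j-1}$, apply Lemma 2 to $v(h)$ and $r_j$. This gives $E_h$, $z_{h,i}$, $z_h$, $D_{h,t}$ and $\omega_h$. By Lemma 2(b), the coordinates of $\omega_h$ can be indexed by the children of $h$.

Apply Lemma 1 to $E_j=\bigoplus_{h\in\mathcal T_{j-1}}E_h$, obtaining $G_j$, $\chi_j$ and $\xi_j$. Take $m=O(\log(2nT))$ so large that $e^m$ bounds the $C^2$ norms of all $\omega_h$.

For nonzero $\lambda\in\mathbb R^{\mathcal T_{j-1}}$, define
$$Z_{ij}(\lambda)=\bigoplus_h\frac{\lambda_h}{\|\lambda\|}z_{h,i}.$$
This vector has norm at most $2r_j$, and its mean over $i$ is a unit vector.

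Choose $\iota>0$ with $\iota^2\max_j|\mathcal T_j|\le10^{-3}$. For $\lambda\in\mathbb R^{\mathcal T_j}$, let $\lambda[h]$ denote its block over the children of $h$. For $x\in E_j$, define
$$\Theta_j(x,\lambda)=\sum_{h\in\mathcal T_{j-1}}\|x_h\|\Big\langle\omega_h\Big(\frac{x_h}{\|x_h\|}\Big),\lambda[h]\Big\rangle\operatorname{cut}\Big(\frac{\|\lambda[h]\|}{\|x_h\|}\Big)\Big(1-\operatorname{cut}\Big(\frac{\|x_h\|}{\iota}\Big)\Big).$$
The summands use disjoint variables, and each is homogeneous of degree two in $(x_h,\lambda[h],\iota)$. Therefore, on $\|x\|\le1$, the following bounds hold regardless of the number of histories:

- $\Theta_j$ and its first two derivatives in $\lambda$ are $O(1)$;
- its first two derivatives involving $x$ are $O(e^m)$.

By Lemma 1(a), the function $\chi_j(y)\Theta_j(\xi_j(y),\lambda)$ has $C^2$ norm $O(1)$.

With $\varsigma(u)=\sqrt{u^2+\iota^2}-\iota$, define
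$$R(\lambda)=\big(1-\operatorname{cut}(\|\lambda\|/2)\big)\frac{\|\lambda\|^2}2-C_3m\operatorname{cut}(\|\lambda\|/2)\sum_h\int_0^{\lambda_h}\varsigma(u)\,du.$$
Here $C_3$ is a large constant. Put $\mu=c_3/m^2$, where $c_3$ is a small constant.

Block $j$ consists of $y^j$, $w^j$ and $\lambda^j\in\mathbb R^{\mathcal T_j}$. Set $\lambda^0=2$, and define
$$f_i=\sum_{j=1}^Jr_j\Big[\tfrac12\|y^j\|^2+\big(1-\operatorname{cut}(\|\lambda^{j-1}\|)\big)G_j\big(y^j,w^j;Z_{ij}(\lambda^{j-1})\big)-\mu\chi_j(y^j)\Theta_j(\xi_j(y^j),\lambda^j)+R(\lambda^j)\Big].$$
We regard $f_i$ as a function of the *scaled* variables $r_j(y^j,w^j,\lambda^j)$.

In unscaled variables, the $j$th bracket has Hessian $O(mr_j)$. It involves only blocks $j-1$ and $j$, and $r_j\le2r_{j-1}$. So $f_i$ is $Cm$-smooth in scaled variables.

Since $G_j$ is affine in its last argument, averaging over $i$ replaces $Z_{ij}$ by a unit vector. Thus $f$ differs by at most $CmK$ from a diagonal quadratic form with eigenvalues $1/r_j$. The regularity conditions of Lemma 3 hold with $L_0=Cm$ and $\Delta_0=CmK$, where $u$ collects the scaled $y$ and $\lambda$ variables.

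**Step 3: a stationary point reaches the last level.** Suppose $\|\nabla f\|<\mu/4$. We prove by induction that $\|\lambda^j\|\ge2$ for all $j$.

Let $\|\lambda^{j-1}\|\ge2$. The gradient of $f$ in the scaled $(y^j,w^j)$ is then the gradient in Lemma 1(b), up to an error $O(\mu)$. Hence $\chi_j=1$, and $x=\xi_j(y^j)$ is within $1/50$ of a unit vector in $\bigoplus_h\mathbb Rz_h$.

First suppose $\|\lambda^j\|\le1/2$. Call $h$ *good* if
$$\|x_h\|\ge\max\{2\iota,\|\lambda^j[h]\|\}\quad\text{and}\quad\min_\pm\big\|x_h/\|x_h\|\mp z_h\big\|\le1/10.$$
The total mass $\sum_h\|x_h\|^2$ is at least $0.96$. Histories that fail the first condition carry mass at most $0.004+0.25$. Histories that fail the second satisfy $\|x_h\|^2\le200\operatorname{dist}(x_h,\mathbb Rz_h)^2$, so they carry mass at most $0.08$. Thus good histories carry mass at least $1/4$.

Level $j+1$ does not depend on $\lambda^j$ in this region. On the children of a good $h$, the negative gradient is
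$$C_3m\,\varsigma(\lambda^j[h])+\mu\|x_h\|\,\omega_h(x_h/\|x_h\|).$$
Both terms are coordinatewise nonnegative, and $\|\omega_h\|=1$. So $\|\nabla f\|\ge\mu/2$, a contradiction.

Next suppose $1/2\le\|\lambda^j\|\le2$. Then $\|\nabla R\|\ge C_3m/4$. The other contributions to the gradient in this variable total at most $C\mu+Cm\,r_{j+1}/r_j$. For large $C_3$, this is again a contradiction.

We conclude that
$$\|\lambda^J\|<2\quad\Longrightarrow\quad\|\nabla f\|\ge\mu/4.\tag{6}$$

**Step 4: only fitting histories can be reached.** Let $t(h)$ be the least $t$ such that $h$ fits $(S_1,\dots,S_t)$, with $t(h)=\infty$ if there is none. Define
$$V_{j,t}=\bigoplus_{h\in\mathcal T_{j-1}:\ t(h)\le t}\Big(\operatorname{span}\{z_{h,i}:i\in S_{t(h)+1}\cup\dots\cup S_t\}+D_{h,t}\Big).$$
Let $W_t$ be the subspace on which, for all $j$, we have $y^j\in Y_{V_{j,t}}$ and $\lambda^j$ is supported on histories with $t(h)\le t$.

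We check (5). Let $u\in W_{t-1}$ and $i\in S_t$.

*The $y$ variables.* We have $Z_{ij}(\lambda^{j-1})\in V_{j,t}$. Lemma 1(c) gives $\xi_j(y^j)\in V_{j,t-1}$, and then Lemma 2(c) gives $\nabla_x\Theta_j\in V_{j,t}$. By Lemma 1(c) again, $\nabla_{y^j}f_i\in Y_{V_{j,t}}$.

*The $\lambda$ variables.* Let $h'=(h,a)\in\mathcal T_j$ have $t(h')>t$. Then $\lambda^j_{h'}=0$, and each term of $f_i$ has zero derivative in this coordinate:

- For functions of norms and for $R$, this follows from $\lambda^j_{h'}=0$ and $\varsigma(0)=0$.
- For $G_{j+1}$, its vector $b$ lies in $V_{j+1,t-1}$, so it has no component in $E_{h'}$.
- For $\Theta_j$, a nonzero derivative requires $x_h\ne0$ and a positive $a$-coordinate of $\omega_h$. Lemma 2(c) would then give $t(h')\le t-1$.

This proves (5).

If no history in $\mathcal T_J$ fits $S$, then $\lambda^J=0$ on $W_T$. By (6), the schedule is then bad with $\epsilon_0=\mu/4$. Since $\epsilon_0^2/(L_0\Delta_0)\ge c/(m^6K)$, Lemma 3 and the assumed accuracy imply the following:

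> For every adversary, some history in $\mathcal T_J$ fits $S$ with probability at least $1-\delta$.

The first answer of such a history is nonzero, so its window includes the added round. Hence its answers $a^2,\dots,a^J$ fit the original schedule.

**Step 5: one distribution against all adversaries.** Let $\Pi$ be the set of joint laws of the original schedule and $(a^1,\dots,a^J)\in\mathcal A^J$ such that the schedule has the given law, and $a^2,\dots,a^J$ fit with probability at least $1-\delta$.

Let $\mathcal M$ be the set of families of positive semidefinite matrices $M(h)$ for which there is a probability vector $(\pi_j)$ with $M(h)_{ii}\le\pi_j$ for all $i$ and all $h\in\mathcal A^{j-1}$.

Both sets are convex and compact. Consider the bilinear payoff
$$\sum_jr_j^2\,\mathrm E\big[(a^j-\bar a)^\top M(a^1,\dots,a^{j-1})(a^j-\bar a)\big].$$
Every family in $\mathcal M$ consists of the Gram matrices of some adversary's questions, multiplied by $\pi_j$. Against this family, choose a fitting history in $\mathcal T_J$ when one exists, and $(\bar a,\dots,\bar a)$ otherwise. By Step 4 this law lies in $\Pi$, and its payoff is at most $1$.

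By the minimax theorem, one law in $\Pi$ has payoff at most $1$ against all of $\mathcal M$. Concentrating $\pi$ on a single index gives condition 2 of Definition 1. Deleting the padded answers preserves both conditions, so the original list is $\delta$-attainable. ∎

### B.4 Proof of Corollary 1

Write $p=p_{\rm a}$. Give precision $r$ a fresh window of $w=\lceil2r/(p\sqrt n)\rceil$ rounds. Each node appears in it with probability $\pi=1-(1-p)^w$. Assign weight $1/(n\pi)$ to every node that appears.

Two given nodes are both missed with probability $(1-2p+p_{\rm aa})^w\le(1-\pi)^2$. The covariance matrix of the appearance indicators thus has equal nonpositive off-diagonal entries. It is positive semidefinite, so its norm is at most $2\pi(1-\pi)$.

The window is independent of earlier answers, and hence
$$\mathrm E[\operatorname{err}^2]\le\frac{2(1-\pi)}{n\pi}\le\frac2{n(e^{pw}-1)}\le\frac4{np^2w^2}\le\frac1{r^2}.$$
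Finally, $w\le r(1+2/(p\sqrt n))$. ∎

### B.5 Proof of Corollary 2

Put $\beta=n^{1/3}(k+1)^{1/6}$, so that $k+1\le\beta^2\le n/10$. We show that $\mathsf K_\delta=\Theta(\beta T/n)$.

**Lower bound on the capacity.** Split a list greedily into consecutive groups. Each group is either one precision above $\beta/4$, or a maximal run of sum at most $\beta/4$. There are at most $1+8\sum_jr_j/\beta$ groups, and each receives one epoch. A single large precision is answered exactly.

In any other group, give question $j$ a window of $8r_j^2$ rounds, which we call its *slots*. There are $M\le\beta^2/2$ slots in total. Choose disjoint uniformly random sets $P_j$ among all these slots, of sizes
$$k_j=\lfloor8r_j^2M^2/n^2\rfloor.$$
Their total size is at most $M^3/n^2$, which is less than $k+1$ and at most $M$. Fill these slots with distinct panel nodes, and fill every other slot with the visitor of its round. The resulting sequence is uniform without replacement, and it is independent of the sets $P_j$.

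Let $H$ be the set of nodes in the slots of earlier questions of the group. Condition on earlier epochs, on the contents of those slots, and on $P_1,\dots,P_{j-1}$. This determines all earlier answers. We estimate the two parts of the mean separately.

- The part outside $H$ is estimated without bias from the $8r_j^2$ new slots. The variance is at most $1/(8r_j^2)$.
- Nodes of $H$ in slots of $P_1\cup\dots\cup P_{j-1}$ belong to the panel, and they receive their exact weight $1/n$. The rest of $H$ is estimated by inverse-probability weighting of its members in slots of $P_j$. If $k_j\ge1$, the variance is at most $M^2/(n^2k_j)\le1/(4r_j^2)$. If $k_j=0$, omitting these nodes costs squared error at most $M^2/n^2<1/(8r_j^2)$.

The total root mean squared error is below $1/r_j$, and the answers always fit. Thus $\mathsf K_0\ge c\beta T/n$.

**Upper bound on the capacity.** For $H\subseteq[n]$, let $v^H$ be the question with $v_i=(e_i,1)/\sqrt2$ for $i\in H$ and $v_i=0$ otherwise.

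Suppose that $\operatorname{supp}a\cap H$ lies in a set $I\subseteq H$ of size $l$, and put $d_i=a_i-1/n$. The Cauchy–Schwarz inequality gives
$$2\operatorname{err}(a;v^H)^2\ge\sum_{i\in I}d_i^2+\Big(\sum_{i\in I}d_i-\frac{|H|-l}n\Big)^2\ge\frac{(|H|-l)^2}{n^2(l+1)}.\tag{7}$$

Let $r=\lceil20\beta\rceil$ and $Q=\lceil T/(n-k)\rceil$. Suppose that the list of $4Q$ precisions equal to $r$ is attainable, and split it into $2Q$ consecutive pairs. When the answers fit, at most $Q$ pairs cross an epoch boundary. So some fixed pair $(a,a')$ fits within a single epoch with probability at least $1/4$.

For this pair, ask first $v^{[n]}$ and then $v^H$, where $H=\operatorname{supp}a$. If the first squared error is at most $10/r^2$, then (7) gives $|H|\ge r^2/100\ge2k$.

Within one epoch, only panel nodes can appear in both windows. On that event, (7) bounds the second squared error from below by
$$\frac{|H|^2}{8n^2(k+1)}\ge\frac{r^4}{8\cdot10^4\beta^6}>\frac{10}{r^2}.$$
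So one of the two squared errors exceeds $10/r^2$ with probability at least $1/4$. By Markov's inequality, this probability is at most $1/5$. The contradiction shows that $\mathsf K_\delta<4Qr=O(\beta T/n)$. ∎
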